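# An elementary proof of the null limit law for model checks in inverse regression, with a corrected centring

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the null distribution of the $L_2$-type statistic of Bissantz, Dette and Proksch (2009) for inverse regression with a convolution operator. Their main theorem is false as printed, because its assumptions do not justify its centring. We prove that its conclusion holds if and only if an explicit deterministic sequence tends to zero. This needs only their assumptions on the model and the kernel, together with $h\to0$ and $na_nh\to\infty$. The proof uses a variance formula, an elementary moment inequality and Lyapunov's theorem for independent summands. Under all of their assumptions and the additional smoothness condition $\alpha+\beta\ge 3/4$, we obtain their rate and limit law with an explicit corrected centring.

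*Keywords:* Inverse problems, Goodness-of-fit tests, Toeplitz quadratic forms, Central limit theorem.

## 1 Introduction

Let the observations be

$$Y_j=g(x_j)+\varepsilon_j,\qquad g=f*\psi,\qquad x_j=\frac{j}{na_n},\qquad j=-n,\dots,n, \tag{1}$$

where $a_n\to0$ and $na_n\to\infty$. The functions $f\in L_2(\mathbb R)$ and $\psi\in L_1(\mathbb R)$ are real, $\psi$ is known, and $g$ is defined at the design points. For each $n$ the errors are real, independent and identically distributed. They have mean zero, fixed variance $\sigma^2>0$, and fourth moments bounded in $n$.

Bissantz, Dette and Proksch (2009), henceforth BDP, test $H_0:f=f_0$ by the squared $L_2$-distance $T_n$ between $f_0$ and a spectral cut-off estimator. Statistics of this kind go back to Bickel and Rosenblatt (1973) for densities and Härdle and Mammen (1993) for direct regression. For density deconvolution see Butucea (2007) and Holzmann et al. (2007). The main result of BDP, their Theorem 1, asserts that $T_n$ is asymptotically normal under $H_0$, and this assertion is our subject. All references are to the version of October 2009. We make no claim about the later journal version.

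The leading random part of $T_n$ is a quadratic form in the errors. BDP treat its variance by splitting an oscillatory integral into regions and periods. They then bound eigenvalues by Gershgorin's theorem and apply the limit theorem of de Jong (1987). The shortest other route known to us is the criterion of Bhansali et al. (2007), which compares the spectral and Euclidean norms of the matrix; see also Giraitis and Koul (2013, Theorem 2.2). Both routes require the variance, and both then take normality from a general theorem that rests on martingale limit theory.

Our proof uses the variance formula twice instead. It shows that the variance of the form on a long interval of indices is asymptotically proportional to the length of the interval. Cutting the indices into long blocks therefore loses no variance in the limit. By Pythagoras' theorem, the form is close to a sum of independent terms. No eigenvalue bound, no decay estimate for the matrix entries and no limit theorem for dependent variables is needed.

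The ingredients are classical. Blocking goes back to Bernstein (1927), and related approximations of quadratic forms appear in Anderson (1971), Giraitis and Surgailis (1990) and Liu and Wu (2010). Computing variances with the Fejér kernel is standard in spectral analysis; see again Anderson (1971). Our moment bound is a form of the inequality of Bonami (1970), proved by the familiar induction; see O'Donnell (2014, Section 9.1) and, for a sharper martingale version, Rio (2009).

The theorem of BDP cannot be proved as printed, since there are counterexamples. We prove its conclusion in every case in which that conclusion is true, and we characterize those cases. Section 2 fixes the notation. Section 3 contains the results and the counterexamples, and Section 4 contains the proofs.

## 2 Prerequisites. Statistic, notation and assumptions

Write $a=a_n$ and $\mathcal F\psi(s)=\int\psi(t)e^{-ist}\,dt$, and let $\|\cdot\|$ be the norm of $L_2(\mathbb R)$. For a bandwidth $h=h_n\to0$, the estimator and the statistic are

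$$\hat f_n(t)=\frac1{2\pi na}\int_{-1/h}^{1/h}\frac{\sum_{j=-n}^nY_je^{-isx_j}}{\mathcal F\psi(s)}\,e^{ist}\,ds,\qquad T_n=\|\hat f_n-f_0\|^2 .$$

BDP impose the following three conditions.

**Assumption A:** $\mathcal F\psi$ has no zeros, and $\mathcal F\psi(s)|s|^\beta\to C$ as $|s|\to\infty$, for some $\beta>0$ and $C\ne0$.

**Assumption B:** For some $\alpha>\beta$ and $\gamma>0$,

$$\int|\mathcal Ff(s)|\,|s|^\alpha\,ds<\infty,\qquad \int|g(t)|\,|t|^\gamma\,dt<\infty .$$

**Assumption C:**

$$nah^{\beta+1}\to\infty,\quad na^\gamma h^\beta\to c\in[0,\infty),\quad ah\ln^2n\to0,\quad ha^{-1/2}\to0,\quad a^\gamma h^{-\beta-1}\to0 .$$

Put $m=nah$, and note that Assumption C implies $m\to\infty$. The constants, the scaling and the centring are

$$C_1=|C|^{-2},\qquad C_2=\frac{4\sigma^4C_1^2}{\pi(4\beta+1)},\qquad v_n=n(a^3h^{4\beta+1})^{1/2},\qquad \mu_n=\frac{2\sigma^2C_1}{\pi(2\beta+1)na^2h^{2\beta+1}} .$$

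We rescale the kernel by setting

$$w_n(u)=\frac{h^{2\beta}}{|\mathcal F\psi(u/h)|^2}\,I_{[-1,1]}(u),\qquad w(u)=C_1|u|^{2\beta}I_{[-1,1]}(u).$$

Then $C_2=(2\sigma^4/\pi)\int w^2$. By Assumption A and the continuity of $\mathcal F\psi$, for each $\theta>0$ there is a constant $K_\theta$ such that

$$\big||\mathcal F\psi(s)|^{-2}-C_1|s|^{2\beta}\big|\le\theta|s|^{2\beta}+K_\theta\qquad\text{for all }s.$$

Hence $|w_n-w|\le\theta+K_\theta h^{2\beta}$, and so

$$\sup_u|w_n(u)-w(u)|\to0. \tag{2}$$

Finally, let $b_n=E\hat f_n-f_0$, and define $\Delta_n=\rho_n+\tau_n+\eta_n$, where

$$\rho_n=\frac{v_n}{2\pi}\int_{|s|\le1/h}|\mathcal Fb_n|^2,\qquad \tau_n=\frac{v_n}{2\pi}\int_{|s|>1/h}|\mathcal Ff_0|^2,\qquad \eta_n=\frac{\sigma^2}{\pi\sqrt{ah}}\int(w_n-w).$$

These deterministic terms come from the finite design, the frequency cut-off and the replacement of $\mathcal F\psi$ by its asymptote, respectively.

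## 3 The limit law under a simple hypothesis

Theorem 1 of BDP asserts that, under $H_0$ and Assumptions A, B and C,

$$v_n(T_n-\mu_n)\xrightarrow{\mathcal D}\mathcal N(0,C_2). \tag{3}$$

They define $C_1$ and $C_2$ implicitly, by their equations (10) and (11). By (2) and Lemma 4.1 below, those limits exist and have the values given above. Our main result determines exactly when (3) holds.

**Theorem 1.** *Suppose that Assumption A holds and that $a\to0$, $h\to0$ and $nah\to\infty$. Then, under $H_0$,*

$$v_n(T_n-\mu_n)=Z_n+R_n+\Delta_n,\qquad Z_n\xrightarrow{\mathcal D}\mathcal N(0,C_2),\qquad ER_n^2=O(\sqrt{ah}\,\rho_n). \tag{4}$$

*Moreover, (3) holds if and only if $\Delta_n\to0$.*

Assumptions B and C are not needed in Theorem 1. Their role is to control $\rho_n$.

**Theorem 2.** *Suppose that Assumptions A, B and C hold with $\alpha+\beta\ge3/4$. Then, under $H_0$, we have $\rho_n\to0$ and*

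$$v_n\left(T_n-\frac{\sigma^2}{\pi na^2}\int_{-1/h}^{1/h}\frac{ds}{|\mathcal F\psi(s)|^2}-\frac1{2\pi}\int_{|s|>1/h}|\mathcal Ff_0(s)|^2\,ds\right)\xrightarrow{\mathcal D}\mathcal N(0,C_2). \tag{5}$$

*In this case (3) holds if and only if $\tau_n+\eta_n\to0$.*

The condition $\alpha+\beta\ge3/4$ is not in BDP. It is automatic if $\beta\ge3/8$.

**Corollary 1.** *Let $\psi(t)=\frac\lambda2e^{-\lambda|t|}$, let $f_0$ be a Schwartz function, and let Assumption C hold with $\beta=2$ and some $\gamma>0$. Then (3) holds under $H_0$.*

This covers the kernel and the null functions in the simulations of BDP. In general, however, their argument replaces $ET_n$ by $\mu_n$ without showing that the difference is $o(1/v_n)$. The following examples show that this can fail through $\tau_n$ and through $\eta_n$.

In both examples $\beta=2$, $\alpha=5/2$, $\gamma=13$ and $a=h=n^{-1/15}$. The five sequences in Assumption C are then $h^{-11}$, $1$, $h^2\ln^2n$, $h^{1/2}$ and $h^{10}$, so that assumption holds. Also $v_n=h^{-9}$ and $\mu_n=O(h^8)$.

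**Example 1.** Let $\psi(t)=\frac12e^{-|t|}$ and $f=f_0=\psi*\psi$. Then $\mathcal F\psi(s)=(1+s^2)^{-1}$ and $\mathcal Ff_0(s)=(1+s^2)^{-2}$, and $g$ is a density with moments of all orders. Thus Assumptions A and B hold. Since $\mathcal F\hat f_n$ vanishes outside $[-1/h,1/h]$, every sample satisfies

$$T_n\ge\frac1{2\pi}\int_{|s|>1/h}\frac{ds}{(1+s^2)^4}\sim\frac{h^7}{7\pi}.$$

Hence $v_n(T_n-\mu_n)\to\infty$ whatever the errors are, and (3) fails.

**Example 2.** Let $f=f_0=0$ and

$$\mathcal F\psi(s)=\tfrac12(1+s^2)^{-1}+\tfrac12(1+s^2)^{-5/4}.$$

This $\psi$ is a mixture of two symmetrized gamma densities. Assumptions A and B hold with $C_1=4$, and $\rho_n=\tau_n=0$. For $|u|\le1$,

$$w_n(u)=\frac{4(u^2+h^2)^2}{\big(1+(1+u^2/h^2)^{-1/4}\big)^2}\le\frac{w(u)+12h^2}{1+\sqrt h}.$$

Thus $\Delta_n=\eta_n\le-c_0h^{-1/2}$ for some $c_0>0$ and all large $n$. By Theorem 1, (3) fails.

## 4 Proofs

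Throughout, $n$ is large enough that $m\ge1$. The only central limit theorem we use is Lyapunov's, in the following form. Suppose each row of a triangular array consists of independent centred variables, the row sums of the variances tend to $s^2>0$, and the row sums of the fourth moments tend to zero. Then the row sums converge in distribution to $\mathcal N(0,s^2)$.

### 4.1 Proof of Theorem 1

Put $\xi_n=\hat f_n-E\hat f_n$. Plancherel's identity and the substitution $s=u/h$ give

$$v_n\|\xi_n\|^2=\sum_{j,k=-n}^nr_{jk}\varepsilon_j\varepsilon_k,\qquad r_{jk}=\frac1{2\pi\sqrt{nm}}\int w_n(u)e^{iu(j-k)/m}\,du .$$

Since $w_n$ is even, $r_{jk}$ is real and depends only on $|j-k|$. By the definitions in Section 2, $v_n\|b_n\|^2=\rho_n+\tau_n$ and $2n\sigma^2r_{00}=v_n\mu_n+\eta_n$. Expanding $T_n=\|\xi_n+b_n\|^2$ therefore gives the identity in (4), with

$$Z_n=v_n\|\xi_n\|^2-2n\sigma^2r_{00},\qquad R_n=2v_n\int\xi_nb_n .$$

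*The quadratic term.* For a set $J$ of consecutive indices, let

$$Q(J)=2\sum_{j,k\in J,\ j<k}r_{jk}\varepsilon_j\varepsilon_k ,$$

and write $Q=Q(\{-n,\dots,n\})$. In the notation of BDP, $Q=v_nA_{n,1}$. Since $r_{00}^2=O(1/(nm))$, the difference $Z_n-Q=r_{00}(\sum_j\varepsilon_j^2-2n\sigma^2)$ has second moment $O(1/m)$. It thus suffices to treat $Q$. Lemmas 4.1 and 4.2 below show that

$$EQ(J)^2\sim C_2\frac{|J|}{2n}\quad\text{if }\frac{|J|}m\to\infty,\qquad\qquad EQ(J)^4\le K\big(EQ(J)^2\big)^2. \tag{6}$$

Take $L=\lfloor\sqrt{nm}\rfloor$, and choose $M=\lfloor(2n+1)/L\rfloor$ disjoint blocks $J_1,\dots,J_M$ of $L$ consecutive indices. Since $m/n=ah\to0$, we have $L/m\to\infty$, $M\to\infty$ and $ML\sim2n$. The summands of

$$S=Q(J_1)+\dots+Q(J_M)$$

are centred, independent and identically distributed. By (6), $ES^2\to C_2$, and the fourth moments of the summands add up to $O(1/M)$. Lyapunov's theorem gives $S\xrightarrow{\mathcal D}\mathcal N(0,C_2)$.

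The products $\varepsilon_j\varepsilon_k$, $j<k$, are orthogonal, and $S$ consists of some of the terms of $Q$. Applying (6) to the whole index set, we obtain

$$E(Q-S)^2=EQ^2-ES^2\to C_2-C_2=0 .$$

Hence $Z_n\xrightarrow{\mathcal D}\mathcal N(0,C_2)$.

*The linear term.* By Plancherel's identity, $R_n=2v_n\sum_jc_j\varepsilon_j$, where

$$c_j=\frac1{2\pi na}\int_{-1/h}^{1/h}e^{-isj/(na)}\,\frac{\overline{\mathcal Fb_n(s)}}{\mathcal F\psi(s)}\,ds .$$

These are Fourier coefficients on the interval $[-\pi na,\pi na]$, which contains $[-1/h,1/h]$. Bessel's inequality and (2) yield

$$ER_n^2\le\frac{4\sigma^2v_n^2}{2\pi na}\int_{-1/h}^{1/h}\frac{|\mathcal Fb_n|^2}{|\mathcal F\psi|^2}=O\Big(\frac{v_n\rho_n}{nah^{2\beta}}\Big)=O(\sqrt{ah}\,\rho_n).$$

This proves (4).

*The equivalence.* We have $\rho_n\le|\Delta_n|+|\eta_n|$, and $\sqrt{ah}\,\eta_n\to0$ by (2). Hence $ER_n^2=o(1+|\Delta_n|)$, and

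$$v_n(T_n-\mu_n)=Z_n+\Delta_n+o_P(1+|\Delta_n|).$$

If $\Delta_n\to0$, this gives (3). Conversely, if (3) holds, then the left-hand side and $Z_n$ are tight, which forces $\Delta_n$ to be bounded. Along any subsequence with $\Delta_n\to d$, the limit law is $\mathcal N(d,C_2)$, so $d=0$.

It remains to prove the two statements in (6).

**Lemma 4.1.** *If $J$ consists of $L=L_n$ consecutive indices and $L/m\to\infty$, then $EQ(J)^2\sim C_2L/(2n)$.*

*Proof:* Write $r_{jk}^2=|r_{jk}|^2$ as a double integral, sum over $j$ and $k$, and substitute $z=u+2mt/L$:

$$\begin{aligned}\sum_{j,k\in J}r_{jk}^2&=\frac1{4\pi^2nm}\iint w_n(u)w_n(z)\Big|\sum_{j\in J}e^{i(z-u)j/m}\Big|^2dz\,du\\&=\frac L{2\pi^2n}\iint w_n(u)\,w_n\Big(u+\frac{2mt}L\Big)\frac{\sin^2t}{L^2\sin^2(t/L)}\,dt\,du .\end{aligned}$$

The last integrand vanishes unless $|u|\le1$ and $|t/L|\le1/m\le1$. In that region $L|\sin(t/L)|\ge|t|/2$, so the integrand is bounded by a constant times $I_{[-1,1]}(u)\sin^2t/t^2$. By (2), it converges almost everywhere to $w(u)^2\sin^2t/t^2$. By dominated convergence, the double integral tends to $\pi\int w^2$.

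The diagonal terms contribute $Lr_{00}^2=O(L/(nm))=o(L/n)$. Therefore

$$EQ(J)^2=2\sigma^4\sum_{j,k\in J,\ j\ne k}r_{jk}^2\sim\frac{\sigma^4L}{\pi n}\int w^2=C_2\frac L{2n}.\qquad\square$$

**Lemma 4.2.** *There is a constant $K$, independent of $n$ and $J$, such that $EQ(J)^4\le K(EQ(J)^2)^2$.*

*Proof:* Write $\|X\|_4=(EX^4)^{1/4}$. Suppose that $x=\|X\|_4$ and $y=\|Y\|_4$ are finite and $E[X^3Y]=0$. Hölder's inequality and $4xy^3\le2x^2y^2+2y^4$ give

$$E(X+Y)^4\le x^4+6x^2y^2+4xy^3+y^4\le(x^2+4y^2)^2 .$$

Let $\kappa=\sup_n\|\varepsilon_0\|_4^2$. If each $U_k$ has a finite fourth moment and depends only on the $\varepsilon_j$ with $j<k$, then adding one term at a time yields

$$\Big\|\sum_kU_k\varepsilon_k\Big\|_4^2\le4\kappa\sum_k\|U_k\|_4^2 .$$

Apply this first to $Q(J)$, with $U_k=2\sum_{j\in J,\,j<k}r_{jk}\varepsilon_j$, and then to each $U_k$, which has constant coefficients. The result is

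$$\|Q(J)\|_4^2\le16\kappa^2\sum_{j,k\in J,\ j<k}4r_{jk}^2=16\kappa^2\sigma^{-4}\,EQ(J)^2 .\qquad\square$$

This completes the proof of Theorem 1.

### 4.2 Proof of Theorem 2

The left-hand side of (5) equals $Z_n+R_n+\rho_n$. By Theorem 1 it suffices to show that $\rho_n\to0$.

By Assumptions A and B, $\mathcal Ff$ is integrable and $\int|\mathcal Fg(\omega)|(1+|\omega|^{\alpha+\beta})\,d\omega<\infty$. The function $g$ is continuous and integrable, and Fourier inversion holds for it at every point. Put $\delta=1/(na)$ and $\ell=(n+\frac12)\delta$, so that $1/a\le\ell\le2/a$. For $|s|\le1/h$,

$$\begin{aligned}\mathcal F\psi(s)\,\mathcal Fb_n(s)&=\delta\sum_{j=-n}^ng(j\delta)e^{-isj\delta}-\mathcal Fg(s)\\&=\frac1{2\pi}\int\mathcal Fg(\omega)\,e_n(\omega-s)\,d\omega-\int_{|x|>\ell}g(x)e^{-isx}\,dx,\end{aligned} \tag{7}$$

where

$$e_n(y)=\delta\sum_{j=-n}^ne^{iyj\delta}-\int_{-\ell}^{\ell}e^{iyx}\,dx=\delta\sin(y\ell)\Big(\frac1{\sin(y\delta/2)}-\frac1{y\delta/2}\Big).$$

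Let $\|\cdot\|_h$ be the norm of $L_2[-1/h,1/h]$. We use three bounds.

- If $|\omega|\le1/\delta$ and $|s|\le1/h$, then $|\omega-s|\delta/2\le1$, so $|e_n(\omega-s)|\le\delta$. For these $\omega$ we get $\|e_n(\omega-\cdot)\|_h=O(\delta h^{-1/2})$.
- For every $\omega$, the sum and the integral defining $e_n(\omega-\cdot)$ each have squared norm at most $4\pi\ell$, by the identities of Parseval and Plancherel. Thus $\|e_n(\omega-\cdot)\|_h=O(a^{-1/2})$. We use this for $|\omega|>1/\delta$, where $|\mathcal Fg|$ has integral $O(\delta^{\alpha+\beta})$.
- The last integral in (7) is $O(a^\gamma)$ uniformly in $s$, by Assumption B.

Minkowski's integral inequality now gives

$$\|\mathcal F\psi\,\mathcal Fb_n\|_h^2=O\big(\delta^2h^{-1}+\delta^{2\alpha+2\beta}a^{-1}+a^{2\gamma}h^{-1}\big).$$

By (2), $\rho_n=O\big(na^{3/2}h^{1/2}\|\mathcal F\psi\,\mathcal Fb_n\|_h^2\big)$. Hence

$$\rho_n=O\left(\frac1{\sqrt{nm}}+\frac{ha^{-1/2}}{\sqrt m}\,(na)^{\frac32-2\alpha-2\beta}+(na^\gamma h^\beta)(a^\gamma h^{-\beta-1})\,a^{3/2}h^{1/2}\right).$$

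All three terms tend to zero, by Assumption C and $\alpha+\beta\ge3/4$. $\square$

### 4.3 Proof of Corollary 1

Assumption A holds with $\beta=2$, and Assumption B holds for all $\alpha>2$ and $\gamma>0$, so Theorem 2 applies. On $[-1,1]$ we have $w_n(u)=(u^2/\lambda^2+h^2)^2=w(u)+O(h^2)$. Hence $\eta_n=O(h^{3/2}a^{-1/2})\to0$.

By Assumption C, $a\ge h^2$ for large $n$, and so $v_n\le n=O(a^{-\gamma}h^{-2})=O(h^{-2\gamma-2})$. Since $\mathcal Ff_0$ decays faster than every power, $\tau_n\to0$. $\square$
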